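\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vz}{{\bf z}}
\newcommand{\vs}{{\bf s}}
\newcommand{\vv}{{\bf v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{remark}[Thm]{Remark}

\begin{document}

\title{Sum of Squares Decompositions and Hilbert's Theorem\\ for Partially Symmetric Multiforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider forms in several blocks of variables, with an arbitrary even degree and an arbitrary compact symmetry group in each block. We ask when all the invariant positive semi-definite (PSD) forms are sums of squares (SOS). Qi, Cui and Xu proved this for biquadratic forms that are symmetric in one block. Behind their theorem is the fact that the PSD symmetric quadratic forms make up a simplicial cone with SOS generators. We prove that, apart from two blocks, there is no other mechanism: PSD implies SOS if and only if all but at most two blocks have such a cone and PSD implies SOS for the remaining blocks. If three blocks have non-polyhedral cones, then the invariant PSD forms have no semidefinite description of any size. As an application, we determine all degrees, numbers of variables and numbers of blocks for which PSD partially symmetric multiforms are SOS. This answers a question of Qi, Cui and Xu, and extends the classifications of Hilbert, of Choi, Lam and Reznick, and of Goel, Kuhlmann and Reznick.
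\end{abstract}

\section{Introduction}

Let $\vx_i\in\R^{m_i}$ for $i=1,\dots,k$, where $m_i\ge2$. A real polynomial $F(\vx_1,\dots,\vx_k)$ that is homogeneous of degree $2d_i\ge 2$ in each block $\vx_i$ is called a {\bf multiform}. Biquadratic forms are the case $k=2$, $d_1=d_2=1$. We say that $F$ is {\bf PSD} if it takes no negative value, and {\bf SOS} if it is a sum of squares of real polynomials. These polynomials are then homogeneous of degree $d_i$ in $\vx_i$. We call $F$ {\bf partially symmetric}, with respect to a prescribed set of blocks, if it is unchanged by every permutation of the variables within any one of these blocks.

For one block, Hilbert \cite{Hi88} proved that PSD implies SOS exactly when $m=2$, or $2d=2$, or $(m,2d)=(3,4)$. Symmetry does not enlarge this list. That was asserted by Choi and Lam \cite{CL77a}, and the proof was completed by Goel, Kuhlmann and Reznick \cite{GKR16}. For other reflection groups, see \cite{DR23}. For several blocks without symmetry, Choi, Lam and Reznick \cite{CLR80}, following Calder\'on \cite{Ca73} and Choi \cite{Ch75}, proved that PSD implies SOS exactly when there are two blocks, one binary and the other quadratic. A geometric explanation was given in \cite{BSV16}.

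With several blocks, symmetry does change the answer. In \cite{QCX26}, Qi, Cui and Xu showed that a PSD biquadratic form symmetric in one block is SOS, in all dimensions. They asked what happens for other symmetries, such as block or cyclic symmetry, and for multiquadratic forms and higher degrees.

In this paper, we allow any number of blocks, any even degrees, and any compact group in each block. We call a block \emph{removable} if its invariant PSD forms make up a simplicial cone and are all SOS. Such a block has no influence on the problem, and the theorem of \cite{QCX26} is an instance of this fact. Our main result, Theorem~\ref{thm:main}, is a converse:
\begin{quote}
\emph{If every invariant PSD multiform is SOS, then all but at most two of the blocks are removable.}
\end{quote}
Hence the problem for any number of blocks reduces to the problem for at most two blocks, for all groups and degrees at once.

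The proof rests on two obstructions. If three blocks have non-polyhedral cones, then the invariant PSD cone is not a spectrahedral shadow (Theorem~\ref{thm:three}). Here we adapt the rescaling method of Scheiderer \cite{Sc18} and Fawzi \cite{Fa21}. If a block has a polyhedral cone that is not simplicial, then one further non-simplicial block already gives a PSD form that is not SOS (Theorem~\ref{thm:poly}). Here we use ideas from Bell inequalities \cite{Ts80,PR94} and from the work of Fritz, Netzer and Thom \cite{FNT17}. A result in a similar spirit is that of Aubrun, Lami, Palazuelos and Pl\'avala \cite{ALPP21}: for any two non-simplicial cones, some nonnegative bilinear form is not a sum of products of nonnegative linear forms. Sums of squares are more flexible, and for them the corresponding number of factors is three.

Finally, we make the answer explicit for partially symmetric multiforms (Corollary~\ref{cor:hilbert}). One deletes the symmetric quadratic blocks, ignores all remaining symmetry, and applies the lists of Hilbert and of Choi, Lam and Reznick. Theorem~\ref{thm:perm} gives the corresponding rule for arbitrary permutation groups, outside the biquadratic case.

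We use the standard facts \cite{BCR98} that semialgebraic surjections have semialgebraic sections, and that a semialgebraic function on an open set is analytic on a dense open semialgebraic subset. A {\bf spectrahedral shadow} is a linear image of the solution set of a linear matrix inequality. Affine sections, linear preimages and dual cones of spectrahedral shadows are again spectrahedral shadows; see \cite{GPT13,Sc18}.

\section{Formats and Removable Blocks}

\begin{Def}
A {\bf block} is a triple $B=(m,2d,G)$, where $m\ge2$, $d\ge1$, and $G$ is a closed subgroup of $O(m)$. Let $U(B)$ be the space of $G$-invariant forms of degree $2d$ on $\R^m$. A {\bf format} is a list $\B=(B_1,\dots,B_k)$ of blocks, and
\[
U(\B)=U(B_1)\otimes\cdots\otimes U(B_k)
\]
is the space of multiforms invariant under $G_1\times\cdots\times G_k$. Let $\PP(\B)$ and $\Sigma(\B)$ be the cones of its PSD and SOS elements. The format is {\bf exact} if $\PP(\B)=\Sigma(\B)$.
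\end{Def}

The empty format is exact. The cone $\Sigma(\B)$ is closed, and Gram matrices show that it is a spectrahedral shadow. The cone $\PP(B)$ is {\bf proper}, that is, closed, convex, pointed and with nonempty interior; the form $\|\vx\|^{2d}$ is an interior point. We write $Q=(2,2,\{1\})$ for the binary quadratic block without symmetry.

\begin{Lem}\label{lem:mono}
An exact format stays exact if a block is deleted or a group is enlarged.
\end{Lem}

\begin{proof}
Let $(B,\B)$ be exact and $F\in\PP(\B)$. Then $\|\vx\|^{2d}F$ is SOS. Fixing a unit vector $\vx$ shows that $F$ is SOS. Enlarging a group replaces the space of invariants by a subspace.
\end{proof}

\begin{Def}
A block $B$ is {\bf removable} if $\PP(B)$ is generated by a basis of $U(B)$ consisting of SOS forms. It is {\bf curved} if $\PP(B)$ is not polyhedral. The {\bf core} of a format is obtained by deleting its removable blocks.
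\end{Def}

\begin{Lem}\label{lem:remove}
A format is exact if and only if its core is exact.
\end{Lem}

\begin{proof}
One direction is Lemma~\ref{lem:mono}. For the other, let $\B$ be exact, and let $B$ be removable with generators $u_1,\dots,u_r$. Write $F\in\PP(B,\B)$ as $\sum_ju_j(\vx)F_j(\vy)$ with $F_j\in U(\B)$. For each $\vy$ we have $F(\cdot,\vy)\in\PP(B)$, so $F_j(\vy)\ge0$. Hence every $F_j$ is SOS, and so is $F$.
\end{proof}

For $\vx\in\R^m$, put
\begin{equation}\label{eq:pq}
p(\vx)=\frac1m(\one^\top\vx)^2,\qquad q(\vx)=\|\vx\|^2-p(\vx).
\end{equation}

\begin{Lem}\label{lem:types}
{\rm(i)} A quadratic block $(m,2,G)$ is removable if $\R^m$ is multiplicity-free as a real representation of $G$. Otherwise it is curved.

{\rm(ii)} A block of degree at least four whose group consists of permutation matrices is curved.
\end{Lem}

\begin{proof}
(i) Split $\R^m$ orthogonally into irreducible summands, and let $w_1,w_2,\dots$ be the components of $\vx$. A symmetric equivariant operator on an irreducible summand is scalar, since its eigenspaces are invariant. If the summands are pairwise non-isomorphic, it follows that the forms $\|w_j\|^2$ are a basis of $U(B)$, and they generate $\PP(B)$.

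If the first two summands are isomorphic, identify them by an equivariant isometry. The invariant forms $a\|w_1\|^2+2b\langle w_1,w_2\rangle+c\|w_2\|^2$ then give a linear section of $\PP(B)$ isomorphic to the cone of PSD $2\times2$ matrices. This section is not polyhedral.

(ii) The forms $\|\vx\|^{2d-4}(a\|\vx\|^4+b\|\vx\|^2p+cp^2)$ give a section isomorphic to the cone of quadratic polynomials nonnegative on $[0,1]$. That cone has infinitely many extreme rays.
\end{proof}

\begin{remark}
For $(m,2,S_m)$ the generators are $p$ and $q$, and the proof of Lemma~\ref{lem:remove} is the block diagonalization of \cite{QCX26}. Quadratic blocks with the symmetry of an $m$-cycle are also removable. There are removable blocks of higher degree as well. For quartics invariant under signed permutations, the generators are $\sum_{i<j}x_i^2x_j^2$ and $\sum_{i<j}(x_i^2-x_j^2)^2$.
\end{remark}

\section{Curved Blocks}

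\subsection{Parabolic Rescaling}

We first show that every curved block degenerates to $Q$. Let
\[
\Lambda=\{(z_0,z_1,z_2): z_0\ge0,\ z_2\ge0,\ z_1^2\le z_0z_2\}.
\]
This is the closed convex cone generated by the vectors $(1,s,s^2)$, $s\in\R$.

A {\bf curved pair} $(X,U)$ consists of a compact semialgebraic set $X$ and a finite-dimensional space $U$ of polynomial functions on $X$, such that $1\in U$ and the cone of nonnegative elements of $U$ is not polyhedral. A curved block gives a curved pair by restriction to the unit sphere.

\begin{Lem}\label{lem:arc}
Let $(X,U)$ be a curved pair. There are an open interval $J$ and an analytic semialgebraic map $\gamma:J\to X$ with the following property. For each $t\in J$ there are $a,b\in U$ such that the maps
\[
\vz_\varepsilon(\vx)=\bigl(1,\ a(\vx)/\varepsilon,\ b(\vx)/\varepsilon^2\bigr),\qquad\varepsilon>0,
\]
satisfy:
\begin{enumerate}
\item[\rm(i)] $\vz_\varepsilon(\gamma(t+\varepsilon s))\to(1,s,s^2)$ as $\varepsilon\to0$, uniformly for $|s|\le1$;
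\item[\rm(ii)] if $\varepsilon_j\to0$ and $\vx_j\in X$, then every limit point of $\vz_{\varepsilon_j}(\vx_j)/\|\vz_{\varepsilon_j}(\vx_j)\|$ lies in $\Lambda$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $1,f_1,\dots,f_r$ be a basis of $U$, and let $K$ be the convex hull of $(f_1,\dots,f_r)(X)$. It is compact and semialgebraic. It is not a polytope, because the nonnegative elements of $U$ correspond to the affine functions nonnegative on $K$.

Some planar projection of $K$ is not a polygon. This is a theorem of Klee \cite{Kl59}, and in our setting it has a short proof. The support function $h$ of $K$ is analytic on a dense open set with finitely many components. If its Hessian vanished there, then $K$ would be the convex hull of the finitely many values of $\nabla h$. So $\tau\mapsto h(u+\tau v)$ is strictly convex near $0$ for some $u,v$, and we project by $(\langle u,\cdot\rangle,\langle v,\cdot\rangle)$.

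Thus there are $f,g\in U$ such that the convex hull $K'$ of $(f,g)(X)$ has infinitely many extreme points. After changing the sign of $g$ if necessary, infinitely many of them lie on the graph of the convex function $\varphi(t)=\min\{w:(t,w)\in K'\}$. Their first coordinates form an infinite semialgebraic set, which contains an open interval $J$. Extreme points of $K'$ lie in $(f,g)(X)$, so there is a semialgebraic $\gamma:J\to X$ with
\[
f(\gamma(t))=t,\qquad g(\gamma(t))=\varphi(t).
\]
The function $\varphi$ is not affine on any subinterval of $J$. After shrinking $J$, we may therefore assume that $\gamma$ and $\varphi$ are analytic and that $\varphi''>0$ on $J$.

Fix $t\in J$, put $\kappa=2/\varphi''(t)$, and define
\[
a=f-t,\qquad b=\kappa\bigl(g-\varphi(t)-\varphi'(t)a\bigr),\qquad
\psi(\sigma)=\kappa\bigl(\varphi(t+\sigma)-\varphi(t)-\varphi'(t)\sigma\bigr).
\]
Then $a(\gamma(t+\sigma))=\sigma$ and $b(\gamma(t+\sigma))=\psi(\sigma)=\sigma^2+O(\sigma^3)$. This proves (i).

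On $X$ we have $b\ge\psi(a)$. By convexity, $\psi$ is nonnegative, and it is bounded away from zero outside each neighbourhood of $0$. To prove (ii), pass to a subsequence on which the normalized vectors and the numbers $a(\vx_j)$ converge. If $a(\vx_j)\to0$, then $a(\vx_j)^2\le(1+o(1))\,b(\vx_j)$, so the limit satisfies the inequalities defining $\Lambda$. Otherwise $b(\vx_j)$ is eventually bounded away from zero, and the limit is $(0,0,1)$.
\end{proof}

The next lemma says that SOS decompositions survive this rescaling.

\begin{Lem}\label{lem:limit}
Let $h_1,\dots,h_r$ be real analytic near $0\in\R^k$, and let $w(\vy)$ be a vector of linearly independent polynomials. Suppose that, for all small $\varepsilon>0$, the function $f_\varepsilon(\vs,\vy)$ is a sum of squares of linear combinations of the functions $h_j(\varepsilon\vs)w_l(\vy)$. Suppose also that $f_\varepsilon$ converges to a polynomial $f$, uniformly on the cube $D$ where all coordinates lie in $[-1,1]$. Then $f$ is SOS. The variables $\vy$ may be absent.
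\end{Lem}

\begin{proof}
Replace the $h_j$ by a basis of the span of their germs that is adapted to the filtration by order of vanishing. If $h_j$ has order $o_j$ and lowest homogeneous part $\bar h_j$, then the polynomials $\bar h_j$ are linearly independent. On $D$, the vector $\phi_\varepsilon=(\varepsilon^{-o_j}h_j(\varepsilon\vs))_j\otimes w(\vy)$ converges uniformly to $\phi=(\bar h_j(\vs))_j\otimes w(\vy)$.

Write $f_\varepsilon=\phi_\varepsilon^\top M_\varepsilon\phi_\varepsilon$ with $M_\varepsilon\succeq0$. The matrices $\int_D\phi_\varepsilon\phi_\varepsilon^\top$ converge to a positive definite matrix, and $\int_Df_\varepsilon$ is bounded. Hence $M_\varepsilon$ is bounded. A limit point $M\succeq0$ satisfies $f=\phi^\top M\phi$ on $D$, and therefore everywhere.
\end{proof}

\begin{Thm}\label{thm:degen}
If $B$ is curved and $(B,B')$ is exact, then $(Q,B')$ is exact.
\end{Thm}

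\begin{proof}
Since $\Sigma(Q,B')$ is closed, it suffices to treat a form
\[
F=s_0^2F_0(\vy)+s_0s_1F_1(\vy)+s_1^2F_2(\vy),\qquad F_i\in U(B'),
\]
that is positive on the product of the unit spheres. Then $\sum_iz_iF_i(\vy)>0$ for $0\ne\vz\in\Lambda$ and $\vy\ne0$. Choose $\gamma,t,a,b$ for $B$ by Lemma~\ref{lem:arc}, and put
\[
F_\varepsilon(\vx,\vy)=\|\vx\|^{2d}F_0(\vy)+\varepsilon^{-1}a(\vx)F_1(\vy)+\varepsilon^{-2}b(\vx)F_2(\vy).
\]
By Lemma~\ref{lem:arc}(ii) and compactness, $F_\varepsilon$ is PSD for small $\varepsilon$. Hence it is SOS. By Lemma~\ref{lem:arc}(i), $F_\varepsilon(\gamma(t+\varepsilon s),\vy)$ converges to $F_0+sF_1+s^2F_2$.

Apply Lemma~\ref{lem:limit}, where the $h_j(\sigma)$ are the monomials of degree $d$ evaluated at $\gamma(t+\sigma)$, and $w$ lists the monomials in $\vy$ of half the degree of $B'$. It shows that $F_0+sF_1+s^2F_2$ is SOS. Homogenizing in $s$ gives the result.
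\end{proof}

\subsection{Three Curved Blocks}

\begin{Thm}\label{thm:three}
Let $(X_i,U_i)$, $i=1,2,3$, be curved pairs. The cone $\PP$ of elements of $U_1\otimes U_2\otimes U_3$ that are nonnegative on $X=X_1\times X_2\times X_3$ is not a spectrahedral shadow.

Consequently, if a format $\B$ has three curved blocks, then $\PP(\B)$ is not a spectrahedral shadow, and $\B$ is not exact.
\end{Thm}

\begin{proof}
Suppose that $\PP$ is a spectrahedral shadow.

\textbf{Step 1: a fixed space of certificates.} This step follows \cite{GPT13} and \cite[Theorem~7]{Fa21}. The set $\{c\in\PP^*:c(1)=1\}$ is a spectrahedral shadow. Write it as $\pi(\{w:M(w)\succeq0\})$, with $\pi$ and $M$ affine. After passing to the affine hull of the spectrahedron and removing the common kernel of the matrices, we may assume that $M(w)\succ0$ for some $w$.

Evaluation at a point $\vx\in X$ belongs to this set. Choose a preimage $w(\vx)$ that depends semialgebraically on $\vx$. For $F\in\PP$, the affine function $w\mapsto\pi(w)(F)$ is nonnegative on the spectrahedron. Semidefinite duality gives $Y\succeq0$ and $\beta\ge0$ with
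\[
F(\vx)=\beta+\tr\bigl(YM(w(\vx))\bigr)=\beta+\bigl\|Y^{1/2}M(w(\vx))^{1/2}\bigr\|_F^2 .
\]
So there are semialgebraic functions $H_1,\dots,H_r$ on $X$ such that every element of $\PP$ is a sum of squares of linear combinations of them.

\textbf{Step 2: a test polynomial.} The Choi--Lam polynomial \cite{CL77b}
\[
1+s_1^2s_2^2+s_2^2s_3^2+s_3^2s_1^2-4s_1s_2s_3
\]
is nonnegative by the AM--GM inequality. It is not SOS: its Newton polytope allows only the monomials $1,s_1s_2,s_2s_3,s_3s_1$ in the squares, and no two of these have product $s_1s_2s_3$. Add $\delta\prod_i(1+s_i^2)$, with $\delta>0$ so small that the sum $f$ is still not SOS.

There is a unique trilinear form $T$ on $\R^3\times\R^3\times\R^3$ with
\[
f(\vs)=T\bigl((1,s_1,s_1^2),(1,s_2,s_2^2),(1,s_3,s_3^2)\bigr).
\]
On $\Lambda^3$ we have $T\ge\delta\prod_i(z^{(i)}_0+z^{(i)}_2)$. Hence $T$ is positive on $(\Lambda\setminus\{0\})^3$.

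\textbf{Step 3: rescaling.} Let $\gamma_i:J_i\to X_i$ be given by Lemma~\ref{lem:arc}, and put $\gamma=\gamma_1\times\gamma_2\times\gamma_3$. The functions $H_j\circ\gamma$ are semialgebraic, so they are all analytic near some point $\mathbf t\in J_1\times J_2\times J_3$. Let $\vz^{(i)}_\varepsilon$ be the maps of Lemma~\ref{lem:arc} at $t_i$, and put
\[
F_\varepsilon(\vx_1,\vx_2,\vx_3)=T\bigl(\vz^{(1)}_\varepsilon(\vx_1),\vz^{(2)}_\varepsilon(\vx_2),\vz^{(3)}_\varepsilon(\vx_3)\bigr).
\]
By part (ii) of the lemma, $F_\varepsilon\in\PP$ for small $\varepsilon$. By part (i), $F_\varepsilon(\gamma(\mathbf t+\varepsilon\vs))\to f(\vs)$ uniformly on $[-1,1]^3$. Step~1 and Lemma~\ref{lem:limit} now show that $f$ is SOS, a contradiction.

For the last assertion, multiply by the forms $\|\vx_i\|^{2d_i}$ of the other blocks. This exhibits the PSD cone of the three curved blocks as a linear preimage of $\PP(\B)$. Hence $\PP(\B)$ is not a spectrahedral shadow, whereas $\Sigma(\B)$ is one.
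\end{proof}

\begin{remark}
It follows that, for any three non-polyhedral proper cones, the trilinear forms nonnegative on their product do not form a spectrahedral shadow. Indeed, if they did, the three cones would be semialgebraic, and we could apply the theorem to the affine functions on their compact bases.
\end{remark}

\section{Polyhedral Blocks}

A format of blocks with polyhedral cones has a polyhedral PSD cone, so the preceding obstruction does not apply to it. We use group averaging instead, as in \cite{GP04}.

\subsection{Reduction to Polygons}

A {\bf model} $(C,L)$ consists of a proper cone $C$ in a finite-dimensional real space $V$ and a linear map $L$ from $V$ to real symmetric matrices, with $L(c)\succeq0$ for $c\in C$. Two models $(C,L)$ and $(C',L')$ form an {\bf exact pair} if every bilinear form $F$ that is nonnegative on $C\times C'$ can be written as a finite sum
\begin{equation}\label{eq:model}
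F(c,c')=\sum_j\tr\bigl(W_j^\top L(c)W_jL'(c')\bigr)
\end{equation}
with real matrices $W_j$. This condition is symmetric in the two models. If $e$ is an interior point of $C$, then $\ker L(e)\subseteq\ker L(c)$ for all $c$. By removing this kernel and applying a congruence, we may therefore assume that $L(e)=I$.

A block $B$ gives a model as follows. Let $V=U(B)^*$, and let $C=\PP(B)^*$, which is the closed convex cone generated by the point evaluations. Let $\vv(\vx)$ be the vector of monomials of degree $d$. The entries of
\[
\int_G\vv(g\vx)\vv(g\vx)^\top\,dg
\]
lie in $U(B)$, and $L(c)$ is obtained by applying $c$ to each entry. For the block $Q$, the cone $C$ is that of the PSD $2\times2$ matrices and $L$ is the identity map.

If $(B,B')$ is exact, then the two models form an exact pair. Indeed, the bilinear forms nonnegative on $C\times C'$ are the elements of $\PP(B,B')$. Averaging a decomposition $F=\sum_j(\vv(\vx)^\top W_j\vv'(\vy))^2$ over $G\times G'$ gives \eqref{eq:model} at all pairs of point evaluations, and hence everywhere.

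The following induction on facets and vertex figures is modelled on \cite{FNT17}.

\begin{Lem}\label{lem:polygon}
Let $(C,L)$ and $(C',L')$ be an exact pair, with $C$ polyhedral and not simplicial. Then $(C',L')$ also forms an exact pair with a model $(C_0,L_0)$ in $\R^3$ such that:
\begin{enumerate}
\item[\rm(i)] $C_0$ is generated by $(1,\pm1,0)$, $(1,0,\pm1)$ and a finite, possibly empty, set of further vectors with $|c_1+c_2|<c_0$;
\item[\rm(ii)] $L_0(c)=c_0I+c_1A_1+c_2A_2$, where $A_1,A_2$ are symmetric and have operator norm at most one.
\end{enumerate}
\end{Lem}

\begin{proof}
A polytope of dimension at least three that is both simple and simplicial is a simplex. So if $\dim C\ge4$, a cross-section of $C$ has a facet or a vertex figure that is not a simplex. In either case we lower the dimension.

\textbf{Case 1: a facet.} Let the facet be $C\cap\ker\ell$, with $\ell\ge0$ on $C$. Choose a linear form $\ell'$ that is positive on $C'\setminus\{0\}$. Given a bilinear form nonnegative on $(C\cap\ker\ell)\times C'$, extend it arbitrarily and add a large multiple of $\ell(c)\ell'(c')$. As $C$ has finitely many extreme rays, the result is nonnegative on $C\times C'$. Restricting \eqref{eq:model} shows that the facet, with the restriction of $L$, gives an exact pair.

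\textbf{Case 2: a vertex figure.} The cone over it is the image of $C$ in $V/\R v$, where $v$ spans an extreme ray. The nonnegative bilinear forms for this cone are those for $C$ that satisfy $F(v,\cdot)=0$. Normalize $L'(e')=I$ at an interior point $e'$ of $C'$. Then \eqref{eq:model} at $(v,e')$ gives $L(v)W_j=0$ for all $j$. We may thus replace $L$ by $\Pi L\Pi$, where $\Pi$ is the orthogonal projection onto $\ker L(v)$. This map descends to $V/\R v$.

By induction we reach a cone over a polygon with at least four vertices. Generators of four consecutive extreme rays can be scaled so that $v_1+v_3=v_2+v_4$. Choose coordinates in which they are $(1,1,0)$, $(1,0,1)$, $(1,-1,0)$, $(1,0,-1)$. The facets spanned by $v_1,v_2$ and by $v_3,v_4$ give the inequalities $\pm(c_1+c_2)\le c_0$. Both are strict on every other extreme ray, which proves (i). For (ii), normalize at the interior point $(1,0,0)$ and note that $I\pm A_i\succeq0$.
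\end{proof}

\subsection{An Obstruction for Two Blocks}

\begin{Thm}\label{thm:poly}
Suppose that neither $\PP(B)$ nor $\PP(B')$ is simplicial, and that $\PP(B)$ is polyhedral. Then $(B,B')$ is not exact.
\end{Thm}

\begin{proof}
Suppose that $(B,B')$ is exact. A proper cone is polyhedral, or simplicial, if and only if its dual is.

\textbf{Case 1: $\PP(B')$ is polyhedral.} Apply Lemma~\ref{lem:polygon} to each side in turn. We obtain an exact pair with cones $C_0,C_0'$ and matrices $A_1,A_2$ and $A_1',A_2'$. For $0<\varepsilon<1$, put
\[
F(c,c')=c_0c_0'+(c_1+c_2)(c_1'+c_2')-\varepsilon c_2c_2' .
\]
If $c$ and $c'$ are both among the four distinguished generators, then $F(c,c')$ equals $1\pm1$ or $1\pm(1-\varepsilon)$. On every other pair of generators, the sum of the first two terms is strictly positive. So $F$ is nonnegative on $C_0\times C_0'$ for small $\varepsilon$, and it has a representation \eqref{eq:model}.

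The coefficient of $c_0c_0'$ gives $\sum_j\|W_j\|_F^2=1$. Hence the tuples
\[
\alpha_i=(A_iW_j)_j,\qquad\beta_i=(W_jA_i')_j\qquad(i=1,2)
\]
are Euclidean vectors of length at most one. The other coefficients give
\[
\langle\alpha_1,\beta_1\rangle=\langle\alpha_1,\beta_2\rangle=\langle\alpha_2,\beta_1\rangle=1,\qquad
\langle\alpha_2,\beta_2\rangle=1-\varepsilon .
\]
The first three equations force all four vectors to be the same unit vector. This contradicts the fourth.

\textbf{Case 2: $B'$ is curved.} By Theorem~\ref{thm:degen}, $(B,Q)$ is exact. Apply Lemma~\ref{lem:polygon} to the model of $B$. Put
\[
R_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},\qquad
N_\theta(c)=c_0I+c_1R_0+c_2R_\theta .
\]
The matrix $N_\theta(c)$ is PSD at the four distinguished generators of $C_0$. At the other generators, $N_0(c)$ is positive definite. So $N_\theta$ is PSD on $C_0$ for all small $\theta$.

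Applying \eqref{eq:model} to $\tr(N_\theta(c)c')$, we find matrices $W_j$, depending on $\theta$, with
\[
\sum_jW_j^\top W_j=I,\qquad\sum_jW_j^\top A_1W_j=R_0,\qquad\sum_jW_j^\top A_2W_j=R_\theta .
\]
It follows that
\[
\sum_j\|A_2W_j-W_jR_\theta\|_F^2\le2-2\tr(R_\theta^2)+2=0 .
\]
Thus $A_2W_j=W_jR_\theta$, and in the same way $A_1W_j=W_jR_0$. Therefore
\[
(A_1A_2+A_2A_1)W_j=W_j(R_0R_\theta+R_\theta R_0)=2\cos\theta\;W_j .
\]
Some $W_j$ is nonzero. So the fixed matrix $A_1A_2+A_2A_1$ has the eigenvalue $2\cos\theta$ for every small $\theta$, which is impossible.
\end{proof}

\begin{remark}
On the distinguished generators, the form in Case~1 is, up to normalization, a mixture of a shared random bit and a Popescu--Rohrlich box \cite{PR94}. The vectors $\alpha_i,\beta_i$ are those of Tsirelson \cite{Ts80}. Giving the box a small weight makes the form nonnegative for arbitrary polygons. Case~2 is a real $2\times2$ version of the theorem of \cite{FNT17} that the smallest operator system over a non-simplicial polyhedral cone has no finite-dimensional realization.
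\end{remark}

\section{The Two-Block Theorem for General Symmetry Groups}

\begin{Thm}[Two-block theorem]\label{thm:main}
Let $\B$ be a format with any number of blocks, any even degrees and any compact groups. Every PSD multiform in $U(\B)$ is SOS if and only if the core of $\B$ has at most two blocks and is exact. If an exact core has two blocks, then both are curved.
\end{Thm}

\begin{proof}
Sufficiency is Lemma~\ref{lem:remove}. Conversely, let $\B$ be exact. By Lemma~\ref{lem:mono}, every sublist of $\B$ is exact. In particular, $\PP(B)=\Sigma(B)$ for each block $B$. So a block lies in the core precisely when its cone is not simplicial.

Suppose that the core has at least two blocks. Theorem~\ref{thm:poly}, applied to pairs of them, shows that they are all curved. By Theorem~\ref{thm:three}, there are only two.
\end{proof}

\begin{Cor}\label{cor:removable}
For any block $B$, the following are equivalent:
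\begin{enumerate}
\item[\rm(a)] $B$ is removable;
\item[\rm(b)] $(B,\B)$ is exact whenever $\B$ is exact;
\item[\rm(c)] $(B,Q,Q)$ is exact;
\item[\rm(d)] $(B,B,B)$ is exact.
\end{enumerate}
\end{Cor}

\begin{proof}
By Lemma~\ref{lem:remove}, (a) implies (b) and (d). Since $(Q,Q)$ is exact \cite{Ca73}, (b) implies (c). As $Q$ is not removable, Theorem~\ref{thm:main} shows that each of (c) and (d) implies (a).
\end{proof}

\begin{remark}
The exact format $(Q,Q)$ shows that the bound of two blocks is attained.
\end{remark}

\section{Hilbert's Theorem for Partially Symmetric Multiforms}

\subsection{Two Families of Counterexamples}

\begin{Lem}\label{lem:motzkin}
Two blocks of degree at least four, with groups of permutation matrices, never form an exact format.
\end{Lem}

\begin{proof}
Let the degrees be $2d$ and $2d'$, and define $p,q$ and $p',q'$ for the two blocks by \eqref{eq:pq}. The form
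\[
p^{d-2}(p')^{d'-2}\bigl(p^2(p')^2+q^2p'q'+pq(q')^2-3pqp'q'\bigr)
\]
is symmetric in both blocks. It is PSD by the AM--GM inequality. Substitute $\vx=\one/\sqrt m+s\mathbf e$, where $\mathbf e$ is a unit vector orthogonal to $\one$, and do the same in the second block with a parameter $t$. The result is $1+s^4t^2+s^2t^4-3s^2t^2$. This is Motzkin's polynomial \cite{Mo67}, which is not SOS.
\end{proof}

The next example shows that Hilbert's exceptional case does not survive one more binary quadratic block, even under full symmetry.

\begin{Thm}\label{thm:ternary}
Let $\omega=e^{2\pi\mathrm i/3}$, $u=x_1+x_2+x_3$ and $\zeta=x_1+\omega x_2+\omega^2x_3$. The form
\[
F=(u^2+|\zeta|^2)^2y_1^2+36\,u\operatorname{Re}(\zeta^3)\,y_1y_2+(u^4-16u^2|\zeta|^2+100|\zeta|^4)\,y_2^2
\]
is symmetric in $\vx$ and PSD, but it is not SOS. Hence $((3,4,S_3),Q)$ is not exact.
\end{Thm}

\begin{proof}
We use $(u,\zeta)\in\R\times\mathbb C$ as coordinates on $\R^3$. The group $S_3$ fixes $u$ and is generated by $\zeta\mapsto\omega\zeta$ and $\zeta\mapsto\bar\zeta$. So $F$ is symmetric. For real $\zeta=t$, expansion gives
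\begin{equation}\label{eq:line}
F=\bigl((u^2-t^2)y_1+2uty_2\bigr)^2+\bigl(2uty_1-(u^2-10t^2)y_2\bigr)^2 .
\end{equation}
Since $|\operatorname{Re}(\zeta^3)|\le|\zeta|^3$, the value of $F$ at a general $\zeta$ is a convex combination of its values at $\pm|\zeta|$. Thus $F$ is PSD.

For $u=1$ and $\vy=(2t,t^2-1)$, the first bracket in \eqref{eq:line} is zero and the second is $(1-2t^2)(1-5t^2)$. So $F$ vanishes at these points when $t^2\in\{1/2,1/5\}$.

Suppose that $F=\sum_jh_j^2$. Let $\bar h_j$ be the average of $h_j$ over the three rotations of $\zeta$. By convexity,
\begin{equation}\label{eq:jensen}
\sum_j\bar h_j^{\,2}\le F,\qquad\text{with equality when }\zeta=0 .
\end{equation}
The rotation-invariant quadratic forms are spanned by $u^2$ and $|\zeta|^2$. Hence each $\bar h_j$ has the shape
\[
(a_1u^2+b_1|\zeta|^2)y_1+(a_2u^2+b_2|\zeta|^2)y_2 .
\]
By \eqref{eq:jensen} it vanishes at the four zeros above, that is,
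\[
2t(a_1+b_1t^2)+(t^2-1)(a_2+b_2t^2)=0\qquad\text{for }t^2\in\{1/2,1/5\}.
\]
Comparing $t$ with $-t$ shows that $a_i+b_it^2=0$ for $i=1,2$ and for both values of $t^2$. So every $\bar h_j$ is zero. But $F=u^4\|\vy\|^2$ when $\zeta=0$, which contradicts the equality in \eqref{eq:jensen}.
\end{proof}

\subsection{The Classification}

\begin{Thm}\label{thm:perm}
Let $\B$ be a format in which each block of degree at least four has an arbitrary group of permutation matrices, and each quadratic block has an arbitrary compact group. Its core is obtained by deleting the multiplicity-free quadratic blocks. If the core consists of exactly two quadratic blocks, assume that their groups are trivial. Then $\B$ is exact if and only if the core is one of the following:
\begin{enumerate}
\item[\rm(a)] empty;
\item[\rm(b)] one block, with $m=2$, or $2d=2$, or $(m,2d)=(3,4)$;
\item[\rm(c)] two blocks, one binary and the other quadratic.
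\end{enumerate}
If the core has three or more blocks, then $\PP(\B)$ is not a spectrahedral shadow.
\end{Thm}

\begin{proof}
Lemma~\ref{lem:types} identifies the core and shows that all its blocks are curved. The last assertion therefore follows from Theorem~\ref{thm:three}. In cases (b) and (c), PSD implies SOS even without symmetry, by \cite{Hi88} and \cite{CLR80} respectively. So the listed formats are exact by Lemma~\ref{lem:remove}.

Conversely, let $\B$ be exact. Its core has at most two blocks, and each of them is exact on its own. For every $(m,2d)$ not listed in (b), there is a symmetric PSD form that is not SOS \cite{CL77a,GKR16}. Such a form is invariant under every permutation group. So each block of the core is as in (b).

Suppose that the core has two blocks. If both are quadratic, their groups are trivial, and Choi's $3\times3$ form \cite{Ch75} shows that one of them is binary. By Lemma~\ref{lem:motzkin}, they cannot both have degree at least four.

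In the remaining case, one block is quadratic and the other has degree at least four. If the latter is not binary, it is a ternary quartic block. By Theorem~\ref{thm:degen} we may replace the quadratic block by $Q$, and by Lemma~\ref{lem:mono} we may enlarge the other group to $S_3$. The resulting format is exact, contrary to Theorem~\ref{thm:ternary}.
\end{proof}

The hypotheses always hold when each group is either trivial or the full symmetric group. This gives the following complete answer.

\begin{Cor}[Hilbert's theorem under partial symmetry]\label{cor:hilbert}
Fix the numbers of variables, the degrees, and the set of blocks in which symmetry is required. Delete the symmetric blocks of degree two. Every PSD partially symmetric multiform of the given type is SOS if and only if the remaining blocks are as in {\rm(a)}, {\rm(b)} or {\rm(c)} of Theorem~\ref{thm:perm}.
\end{Cor}

\begin{remark}
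For multiquadratic forms, PSD implies SOS exactly when at most one block is non-symmetric, or two blocks are non-symmetric and one of these two is binary. For $x$-symmetric forms of bidegree $(2d,2)$ in $m\times n$ variables, with $m,n\ge2$, it does so exactly when $d=1$ or $m=2$. The case $d=1$ is the theorem of \cite{QCX26}.
\end{remark}

\section{Concluding Remarks}

We have examined how far symmetry within separate blocks of variables can force PSD forms to be SOS. The outcome is as follows.
\begin{itemize}
\item For all compact groups and all degrees, an exact format has at most two blocks that are not removable (Theorem~\ref{thm:main}).
\item The removable blocks are precisely those that can be adjoined to every exact format (Corollary~\ref{cor:removable}).
\item Three curved blocks exclude every finite semidefinite description (Theorem~\ref{thm:three}).
\item For partially symmetric multiforms, all exact formats are listed in Corollary~\ref{cor:hilbert}.
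\end{itemize}

\noindent\textbf{Open problems and future work.}
\begin{enumerate}
\item Theorem~\ref{thm:main} does not list the exact cores with one or two blocks for general compact groups. There are more of them than in Theorem~\ref{thm:perm}. For example, two quadratic blocks on $\mathbb C^2=\R^4$, each with the scalar action of the circle, form an exact format by St{\o}rmer's theorem \cite{St63}. In an exact core with two blocks, must one of the two PSD cones be a symmetric cone?
\item Our groups act on the blocks independently. By taking the product of the projections, our negative results give counterexamples for groups that act on several blocks simultaneously. Is there a necessary and sufficient condition in that setting?
\item Which compact groups have removable blocks of degree at least four?
\end{enumerate}

\end{document}
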